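# Local and Global Decoding in Bayesian n-gram Models: Collapse and Sharp Distortion Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gareev et al. (2024) found that globally normalised top-$k$ and top-$\pi$ decoding are more repetitive than their locally normalised versions, and suggested that better models might fare better. They also showed that the KL divergence between the two versions grows linearly with the length $T$ in the worst case. We examine both points for fixed-length Bayesian $n$-gram models, which learn in context and match their data distribution exactly.

Take a symmetric Dirichlet prior, $n\ge3$, and a prompt of unpruned tokens, and suppose pruning initially removes at least one token and keeps at least two. We prove that global decoding then collapses: with probability 0.99, all but $O(1)$ of its $T$ tokens are identical. Local top-$k$ decoding instead uses every unpruned $n$-gram $\Omega(T)$ times. Under a regularity condition, we identify where global top-$k$ concentrates for general Dirichlet priors. The linear distortion bound improves in this class to $O(\log T)$ for top-$k$ and $O(\log^2T)$ for top-$\pi$, and we prove matching lower bounds under explicit conditions.

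## 1 Introduction

Top-$k$ (Fan et al., 2018) and top-$\pi$ decoding (Holtzman et al., 2020) discard unlikely tokens and rescale the rest at every step. This **local normalisation** changes the relative probabilities of the surviving strings. **Global normalisation** preserves them, by conditioning the model on never producing a discarded token.

Gareev et al. (2024) compared the two. They proved that the worst-case KL divergence between them is $\Theta(T)$. In their experiments, global decoding was shorter, more repetitive and usually worse. They left open whether it would do better with better calibrated models, and asked whether top-$\pi$ owes its advantage over top-$k$ to lower distortion.

This paper shows that calibration alone cannot rescue global decoding. We study Bayesian $n$-gram models, a standard idealisation of in-context learning (Edelman et al., 2024). Our simplest example is a trigram model that applies Laplace smoothing to the counts in its own context. It has no modelling error, and it treats all tokens alike. Yet, on three or more tokens, pruning just one makes global decoding repeat a single token at all but $O(1)$ positions, with probability 0.99 (Corollary 1). The cause is a minimum-cut problem on the graph of unpruned $n$-grams (Theorem 1).

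We then determine how far the linear distortion bound can be improved for these models. The answer is $\log T$ for top-$k$ (Theorem 2) and $\log^2T$ for top-$\pi$ with $\pi>1/2$ (Theorem 3). The upper bounds hold throughout the class, and the lower bounds hold under stated non-degeneracy conditions. For top-$k$, the same conditions let us find the order of the number of iterations that Gareev et al.'s sampler needs (Theorem 4).

## 2 Language Modelling

Let $\Sigma=\{1,\dots,V\}$. Strings $\mathbf w$ have exactly $T$ tokens: the end-of-sequence symbol is impossible earlier and certain afterwards. Our models are therefore $T$-maxlength models in the sense of Gareev et al.

Fix $m=n-1\ge1$. A **context** is a string $s\in\Sigma^m$. An **edge** $e=(s,w)$, with $w\in\Sigma$, leads from $s$ to the last $m$ tokens of $sw$. Given a prompt $s_0\in\Sigma^m$, a string is a walk from $s_0$. We write $n_e$ for the number of times the walk uses $e$, and $n_s=\sum_w n_{(s,w)}$.

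**Definition 1.** A **Bayesian $n$-gram model** has pseudo-counts $a(e)>0$, with totals $a(s)=\sum_w a(s,w)$. It predicts
$$p(w\mid\mathbf w_{<t})=\frac{a(s,w)+n_{(s,w)}}{a(s)+n_s},$$
where $s$ is the current context and the counts are those of $\mathbf w_{<t}$.

There are two equivalent descriptions (Sabot and Tournier, 2017, §2).

- Each context owns an independent Pólya urn, and the walk draws from the urn of its current context. We call $a(s,w)+n_{(s,w)}$ the **weight** of $w$ in urn $s$.
- Each document draws independent rows $q(s,\cdot)\sim\mathrm{Dirichlet}(a(s,\cdot))$ and then follows the Markov chain $q$.

If text is produced in the second way, $p$ is its true distribution.

All asymptotics are in $T$, with the model and pruning rule fixed. Constants $K,c,\eta>0$ depend only on these, and may change between lines. We write $f\asymp g$ for $cg\le f\le Kg$.

## 3 Decoding Algorithms

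We first recall the two normalisations. We then define the traps that govern their difference, and state our theorems.

### 3.1 Local and Global Decoding

Rank the next tokens by probability, breaking ties in favour of the smaller token. **Top-$k$**, for $2\le k<V$, keeps the first $k$. **Top-$\pi$**, for $0<\pi<1$, keeps a token when those ranked ahead of it have total probability below $\pi$. A string **survives** if all its tokens are kept.

Let $C(\mathbf w)$ be the product, over the $T$ steps, of the probability mass kept. Let $Z$ be the total probability of the surviving strings. On these strings, **local** and **global** decoding are
$$p_\alpha(\mathbf w)=\frac{p(\mathbf w)}{C(\mathbf w)},\qquad p_\gamma(\mathbf w)=\frac{p(\mathbf w)}{Z}.$$
Thus $Z=\mathbb E_{p_\alpha}C$, and
$$\mathrm{KL}(p_\gamma\|p_\alpha)=\mathbb E_{p_\gamma}\log C-\log Z,\qquad \mathrm{KL}(p_\alpha\|p_\gamma)=\log Z-\mathbb E_{p_\alpha}\log C.\tag{1}$$

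### 3.2 Traps

Consider the edges that are kept when all counts are zero. Let $S$ be the set of contexts reachable from $s_0$ along such edges, and let $E$ be the set of such edges starting in $S$. For $F\subseteq E$, let $S(F)$ be the set of contexts at which its edges start. Cycles are simple and directed, and may be self-loops.

**Definition 2.** A **trap** is a non-empty, strongly connected set of edges $H\subseteq E$. The **cost** and **leak** of $F\subseteq E$ are
$$\mathrm{cost}(F)=\sum_{s\in S(F)}\ \sum_{w:(s,w)\notin F}a(s,w),\qquad \ell(F)=\sum_{s\in S(F)}\ell(s),$$
where $\ell(s)=\sum_{w:(s,w)\notin E}a(s,w)$. We write $\beta$ for the minimum cost of a trap, and call the traps attaining it **cheapest**.

**Definition 3.** A model and pruning rule are **regular** if:

1. $\ell(s)>0$ for every $s\in S$;
2. the graph $(S,E)$ is strongly connected;
3. all cheapest traps have the same leak, denoted $\ell^*$.

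The first condition is automatic for top-$k$. The third holds whenever the cheapest trap is unique.

### 3.3 Local vs. Global Decoding

Let $X(\mathbf w)$ be the number of steps that $\mathbf w$ takes outside $H$, minimised over the cheapest traps $H$.

**Theorem 1.** *Assume regularity. For top-$\pi$, assume also that every cheapest trap is a cycle. Then $Z\asymp T^{-\beta}$ and, for all $T$ and all $x\ge1$,*
$$p_\gamma(X\ge x)\le Kx^{-\eta}.$$
*For top-$k$, local decoding instead satisfies*
$$p_\alpha\big(1+n_e\le T/x\text{ for some }e\in E\big)\le Kx^{-\eta}.$$

*Proof.* See App. B. ∎

The first bound does not depend on $T$. However long the text is, global decoding typically takes only a bounded number of steps outside one cheapest trap.

Such traps can be tiny. Suppose that $a(s)=\Lambda$ and $\ell(s)\ge\varepsilon\Lambda$ for all $s\in S$, and that $E$ contains a cycle of length $g$. This cycle costs less than $g\Lambda$, while a trap $H$ costs at least $\varepsilon\Lambda|S(H)|$. Every cheapest trap then has fewer than $g/\varepsilon$ contexts, whatever the vocabulary size.

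We now turn to the amount of distortion.

**Theorem 2.** *For top-$k$ on any Bayesian $n$-gram model, both divergences are $O(\log T)$. Under regularity,*
$$\mathrm{KL}(p_\gamma\|p_\alpha)=(\beta-\ell^*)\log T+O(1),\qquad \mathrm{KL}(p_\alpha\|p_\gamma)=(\ell(E)-\beta)\log T+O(1).$$
*Both coefficients are positive unless $E$ is itself a cheapest trap, in which case both vanish.*

*Proof.* See App. C. ∎

Top-$\pi$ behaves differently because its kept sets shrink as the model learns.

**Theorem 3.** *Consider top-$\pi$ on a Bayesian $n$-gram model.*

1. *In all cases, $\mathrm{KL}(p_\gamma\|p_\alpha)=O(\log T)$ and $\mathrm{KL}(p_\alpha\|p_\gamma)=O(\log^2T)$.*
2. *Suppose that $\pi>1/2$ and $(S,E)$ is strongly connected. Suppose also that some $s\in S$ has at least two outgoing edges in $E$ and satisfies $a(s)>\frac{2-2\pi}{2\pi-1}$. Then $\mathrm{KL}(p_\alpha\|p_\gamma)=\Theta(\log^2T)$.*
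3. *Under the hypotheses of Theorem 1, $\mathrm{KL}(p_\gamma\|p_\alpha)=O(1)$.*

*Proof.* See App. D. ∎

At $\pi=0.9$, the condition on $a(s)$ reads $a(s)>1/4$.

**A Note on Prior Work.** Tan et al. (2024) also define globally normalised decoders. Kempton and Burrell (2025) describe decoders through variational principles, and argue that the distortion from local normalisation is a defect. Theorem 1 gives a setting in which it prevents degeneration. Chen and Wang (2026) study how local truncation locks a loop by pruning all its exits. Top-$k$ never does this in our models, so the collapse has a different cause.

Mathematically, $p$ is a random walk in a Dirichlet environment. The trap cost is due to Tournier (2009), who showed that it determines which moments of the walk's Green function are finite. The exponent $\beta$ should be credited to him. Our Lemma 3 is a coarse, finite-time relative of a known formula for the density of the stationary edge frequencies (Sabot and Tournier, 2017, Lemma 4). To our knowledge, the uniform-in-$T$ localisation of the conditioned walk and the divergence rates are new. The extra logarithm for top-$\pi$ reflects a heavy first-passage tail, of the kind Antal et al. (2010) found for ties in a Pólya urn.

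## 4 Sampling with Independent Metropolis–Hastings

Gareev et al. approximate $p_\gamma$ by independent Metropolis–Hastings (IMH). The chain starts from a sample of $p_\alpha$. At each iteration it proposes a fresh $\mathbf w'\sim p_\alpha$, which replaces the current $\mathbf w$ with probability $\min\{1,C(\mathbf w')/C(\mathbf w)\}$.

**Theorem 4.** *Consider top-$k$ under regularity, and suppose $E$ is not a cheapest trap. The number of iterations that IMH needs to come within total variation distance $1/4$ of $p_\gamma$ is $\Theta(T^{\beta-\ell^*})$.*

*Proof.* See App. C. ∎

**A Note on Prior Work.** Standard analyses of IMH use the largest ratio of target to proposal probability (Mengersen and Tweedie, 1996). We apply their minorisation argument to the ratio's typical value under $p_\gamma$.

## 5 A Symmetric Example

We now evaluate these results for a prior that favours no token.

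**Corollary 1.** *Let $m\ge2$ and $a(e)=\lambda$ for all $e$. Use top-$k$, or use top-$\pi$ and set $k=\lceil\pi V\rceil$. Assume $2\le k<V$ and $s_0\in\{1,\dots,k\}^m$. Then, with probability at least $1-Kx^{-\eta}$, a globally decoded string has the same token at all but $x$ positions. The divergences are:*

| Rule | $\mathrm{KL}(p_\gamma\Vert p_\alpha)$ | $\mathrm{KL}(p_\alpha\Vert p_\gamma)$ |
|---|---|---|
| top-$k$ | $\lambda(k-1)\log T+O(1)$ | $\lambda\big(k^m(V-k)-V+1\big)\log T+O(1)$ |
| top-$\pi$, if $\pi>\frac12$ and $\lambda V>\frac{2-2\pi}{2\pi-1}$ | $O(1)$ | $\Theta(\log^2T)$ |

*For top-$k$, IMH needs $\Theta(T^{\lambda(k-1)})$ iterations.*

*Proof.* Here $S=\{1,\dots,k\}^m$, the graph is strongly connected, and $\ell(s)=\lambda(V-k)$. Each of the $k$ self-loops costs $\lambda(V-1)$.

Let $H$ be any other trap, and let $\Delta\le V-1$ be its largest out-degree. We claim that $|S(H)|\ge\Delta+1$. This is clear if $\Delta=1$. Otherwise, some context has $\Delta$ successors $uw$, with a common $u\in\Sigma^{m-1}$ and distinct tokens $w$. If these made up all of $S(H)$, each would have a successor beginning with $u$. Each $w$ would then be the last token of $u$, which is impossible. Hence
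$$\mathrm{cost}(H)\ge\lambda(\Delta+1)(V-\Delta)\ge\lambda V.$$
The cheapest traps are therefore exactly the self-loops, and Theorems 1–4 apply. ∎

The constants in these statements can be large. A direct calculation shows that the effect can already appear at the scale of Gareev et al.'s experiments.

**Proposition 1.** *In the symmetric model, take $V=50{,}000$, $m=2$, $\lambda=1/V$, $s_0=(1,1)$ and $T=512$. Use top-$k$ with $k=5{,}000$. Under both $p$ and $p_\alpha$, the 512 tokens are generated from 512 distinct contexts with probability above 0.99. Under $p_\gamma$, they are generated from at most nine distinct contexts with probability above 0.99.*

*Proof.* Until a context repeats, $p_\alpha$ draws independent uniform tokens from $\{1,\dots,k\}$. A repeat thus has probability at most $1/k+T^2/(2k^2)<0.006$. The same bound holds for $p$, with $V$ in place of $k$.

The all-ones string survives, so $Z\ge\prod_{i=0}^{T-1}\frac{\lambda+i}{1+i}\ge\frac1{VT}$. The first visit to each context multiplies $C$ by $k/V=1/10$. Since $p_\gamma=p_\alpha C/Z$, strings with ten or more contexts have total $p_\gamma$-probability at most $10^{-10}VT<0.003$. ∎

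## 6 Discussion: Why Does Global Decoding Collapse?

A model reading pruned text gradually learns that the pruned tokens do not occur. It must learn this separately in each context. Under top-$k$, a context visited $n_s$ times contributes a factor of order $(1+n_s)^{-\ell(s)}$ to $C$. Local normalisation cancels these factors. Global normalisation retains them, and so penalises every context in frequent use. Avoiding a kept edge has a price too, and the cost of a trap adds up both charges.

This makes precise the third explanation offered by Gareev et al., that loops retain unusually much mass. Their first explanation, a preference for short strings, plays no part here because the length is fixed.

A more confident prior does not remove the effect. Multiplying all pseudo-counts by a constant changes neither $E$ nor the cheapest traps. In-context learning is essential to our example, however. If the symmetric model ignored its counts, $C$ would be constant and the two decoders would coincide.

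Finally, whether top-$\pi$ distorts less than top-$k$ depends on the direction of the divergence. In Corollary 1 the two rules start from the same kept sets. Top-$\pi$ has the smaller forward divergence and the larger reverse divergence, each by an unbounded factor.

## 7 Conclusion

An exactly calibrated model can degenerate under global decoding, even when only one token is pruned. For Bayesian $n$-gram models, the linear distortion bound improves to $\log T$ for top-$k$ and to $\log^2T$ for top-$\pi$. Neither rate can be improved over this class. Distortion that vanishes per token can thus still separate varied text from a single repeated token.

## Limitations

We treat fixed-length strings and independent Dirichlet priors. We prove nothing about hierarchical priors or trained transformers, and we run no experiments. Outside Proposition 1, we do not track how the constants depend on the model. The collapse theorem for top-$\pi$ requires the cheapest traps to be cycles. Our guarantee that local decoding stays diverse covers only top-$k$, since local top-$\pi$ itself locks into a loop with positive probability.

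## A Definitions and Useful Lemmas

We may assume throughout that $T$ is large, since bounded $T$ is absorbed into the constants. For fixed $u,v>0$, Stirling's formula gives
$$\prod_{i=0}^{j-1}\frac{u+i}{v+i}\asymp(1+j)^{u-v}.\tag{2}$$

**Lemma 1.** *Suppose a kept token is drawn from an urn. It remains kept, and every pruned token remains pruned.*

*Proof.* The rank of the drawn token can only improve. It was already ahead of every pruned token, so their ranks do not change. This settles top-$k$.

For top-$\pi$, the weight ahead of the drawn token does not increase, while the total weight does. The weight ahead of a pruned token and the total weight both increase by one, so their ratio does not decrease. ∎

Every surviving string is therefore a walk in $E$. For top-$k$, every walk in $E$ survives, and (2) gives
$$C(\mathbf w)=\prod_{s\in S}\prod_{i=0}^{n_s-1}\frac{a(s)-\ell(s)+i}{a(s)+i}\asymp\prod_{s\in S}(1+n_s)^{-\ell(s)}.\tag{3}$$

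**Lemma 2.** *Fix a Pólya urn with pseudo-counts $a_w$, and a set $W\subsetneq\Sigma$. Let $j\ge1$ and $x_w\ge1$. The probability that every $w\in W$ appears at most $x_w$ times in the first $j$ draws is at most $K\prod_{w\in W}(x_w/j)^{a_w}$.*

*Proof.* Remove from $W$ all tokens with $x_w>j/(2V)$. Their factors are bounded below, so this only affects $K$. Merge the tokens outside $W$ into one colour $0$, with pseudo-count $a_0$, and let $a=a_0+\sum_Wa_w$.

On our event, the count $y_0$ of colour $0$ lies in $[j/2,j]$. By the Dirichlet-multinomial formula and (2), such a count vector $y$ has probability
$$\asymp j^{1-a}(1+y_0)^{a_0-1}\prod_{w\in W}(1+y_w)^{a_w-1}\asymp\prod_{w\in W}j^{-a_w}(1+y_w)^{a_w-1}.$$
Summing over $y_w\le x_w$ gives the claim. ∎

We next sort the edges of a walk by how often they are used. Let $R=2|E|$, and let $J$ be the largest integer with $|E|R^{J+1}\le T$. Then $R^J\asymp T$.

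**Definition 4.** For a walk in $E$ and $1\le j\le J$, the **layer** $H_j$ is the union of all cycles whose edges are each used at least $R^j$ times. Thus $H_1\supseteq\dots\supseteq H_J$.

**Lemma 3.** *The following hold for walks in $E$.*

1. *Every edge with $n_e\ge R^{j+1}$ lies in $H_j$. In particular, no layer is empty.*
2. *The walks with given layers have total $p$-probability at most $KR^{-\sum_j\mathrm{cost}(H_j)}$.*
3. *For top-$k$, $C(\mathbf w)\asymp R^{-\sum_j\ell(H_j)}$.*

*Proof.* (1) Let $e$ lead from $s$ to $s'$. Let $U$ be the set of contexts reachable from $s'$ along edges used at least $R^j$ times. If $s\notin U$, then $e$ enters $U$, so the walk leaves $U$ at least $n_e-1\ge|E|R^j$ times. But each edge leaving $U$ is used fewer than $R^j$ times, a contradiction. So $s\in U$, and $e\in H_j$. Some edge is used at least $T/|E|\ge R^{J+1}$ times, so $H_J\neq\emptyset$.

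(2) Let $r(e)$ be the number of layers containing $e$, which is zero for $e\notin E$. Let $r(s)=\max_wr(s,w)$. If $r(s)\ge1$, then $n_s\ge R^{r(s)}$. If $r(e)<J$, then part 1 gives $n_e<R^{r(e)+2}$.

Consider a context $s$ with $r(s)\ge1$. Among the first $R^{r(s)}$ draws of its urn, each token with $r(s,w)<r(s)$ must appear at most $R^{r(s,w)+2}$ times. The urns are independent, so Lemma 2 bounds the probability by
$$K\prod_{s,w}R^{-a(s,w)(r(s)-r(s,w))}.$$
The difference $r(s)-r(s,w)$ counts the layers with $s\in S(H_j)$ and $(s,w)\notin H_j$. The total exponent is therefore $-\sum_j\mathrm{cost}(H_j)$.

(3) The bounds in part 2, together with $T<|E|R^{J+2}$, give $1+n_s\asymp R^{r(s)}$. Now apply (3), noting that $\sum_s\ell(s)r(s)=\sum_j\ell(H_j)$. ∎

Let $\mathcal F$ be the family of non-empty unions of cycles in $E$.

**Lemma 4.** *Fix $f:\mathcal F\to\mathbb R$ with minimum $f^*$, and suppose that no minimiser contains another. Consider the chains $H_1\supseteq\dots\supseteq H_J$ in $\mathcal F$ in which exactly $b$ terms are not minimisers. Summed over these chains,*
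$$\sum R^{-\sum_jf(H_j)}\le KT^{-f^*}R^{-\eta b}.$$

*Proof.* As $\mathcal F$ is finite, there is an $\eta>0$ such that every non-minimiser has $f\ge f^*+2\eta$. Each summand is then at most $R^{-Jf^*-2\eta b}$.

A chain is determined by its distinct terms and their multiplicities. There are at most $|E|$ distinct terms, and boundedly many ways to choose them. At most one is a minimiser, and its multiplicity is $J-b$. So there are at most $K(b+1)^{|E|}\le KR^{\eta b}$ chains. ∎

## B Proof of Collapse under Global Decoding (Theorem 1)

**Lemma 5.** *Let $H$ be a trap, and for top-$\pi$ let it be a cycle. Then $Z\ge cT^{-\mathrm{cost}(H)}$. Regularity is not required.*

*Proof.* We use the random table $q$. For $W\subsetneq\Sigma$ and $z\le1/(2V)$, integrating the joint density of $(q(s,w))_{w\in W}$ over $[0,z]^W$ gives
$$\Pr\big(q(s,w)\le z\text{ for all }w\in W\big)\ge cz^{\sum_Wa(s,w)}.$$
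So, with probability at least $cT^{-\mathrm{cost}(H)}$, every edge $e\notin H$ starting in $S(H)$ has $q(e)\le1/(2VT)$. On this event, a walk that has reached $S(H)$ uses only edges of $H$ until time $T$, with probability at least $1/2$.

Fix a shortest path in $E$ from $s_0$ to $S(H)$. It uses only rows outside $S(H)$, so the walk follows it with constant probability, independently of the event above.

All the resulting walks survive top-$k$. If $H$ is a cycle, the resulting walk always draws the same token from any given context. It then survives top-$\pi$ as well, by Lemma 1. ∎

**Global decoding.** Each member of $\mathcal F$ splits into traps with disjoint context sets, and their costs add. Since $\beta>0$, the minimisers of cost on $\mathcal F$ are exactly the cheapest traps.

No cheapest trap contains another. Indeed, suppose $H\subsetneq H'$ are both cheapest. Their leaks agree and every $\ell(s)$ is positive, so $S(H)=S(H')$. But then $\mathrm{cost}(H')<\mathrm{cost}(H)$.

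Let $B(\mathbf w)$ be the number of layers that are not cheapest traps. By Lemmas 3 and 4, the walks in $E$ with $B=b$ have $p$-probability at most $KT^{-\beta}R^{-\eta b}$. Summing over $b$ and using Lemma 5 gives
$$Z\asymp T^{-\beta},\qquad p_\gamma(B=b)\le KR^{-\eta b}.\tag{4}$$

If $B<J$, one of the first $B+1$ layers is a cheapest trap. By Lemma 3, every edge outside it is used fewer than $R^{B+2}$ times, so at most $R^{B+3}$ steps lie outside it. If $B=J$, then $T\le R^{B+3}$. In both cases $X\le R^{B+3}$, and the tail bound follows from (4).

**Local decoding.** For top-$k$, put $f=\mathrm{cost}-\ell$. Then $f(F)$ is the total pseudo-count of the edges of $E\setminus F$ that start in $S(F)$. If $F\in\mathcal F$ and $f(F)=0$, no edge of $E$ leaves $S(F)$. Strong connectivity then forces $S(F)=S$, and hence $F=E$. So $E$ is the unique minimiser, with $f(E)=0$.

Since $p_\alpha=p/C$, Lemma 3 bounds the $p_\alpha$-probability of given layers by $KR^{-\sum_jf(H_j)}$. Let $B'$ count the layers different from $E$. Lemma 4 gives
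$$p_\alpha(B'=b)\le KR^{-\eta b}.\tag{5}$$
Every $e\in E$ satisfies $1+n_e\ge R^{J-B'}\ge cTR^{-B'}$, and the last claim follows. ∎

## C Proofs of the Top-$k$ Rates (Theorems 2 and 4)

### C.1 Divergences

By (3), $cT^{-\ell(E)}\le C\le1$. The same bounds hold for $Z=\mathbb E_{p_\alpha}C$. So (1) shows that both divergences are $O(\log T)$.

Under regularity, part 3 of Lemma 3 gives
$$|\log C+\ell^*\log T|\le K(1+B),\qquad|\log C+\ell(E)\log T|\le K(1+B').\tag{6}$$
By (4) and (5), $\mathbb E_{p_\gamma}B$ and $\mathbb E_{p_\alpha}B'$ are bounded, and $\log Z=-\beta\log T+O(1)$. Substituting into (1) yields both formulas.

If $E$ is cheapest, then $\beta=\mathrm{cost}(E)=\ell(E)=\ell^*$. Otherwise $\ell(E)=\mathrm{cost}(E)>\beta$, and $\beta-\ell^*=f(H)>0$ for any cheapest trap $H$, with $f=\mathrm{cost}-\ell$ as in App. B. ∎

### C.2 Number of IMH Iterations

Put $\kappa=\beta-\ell^*>0$, $\omega=p_\gamma/p_\alpha=C/Z$ and $\delta=1/100$. By (4) and (6), there is a constant $M\ge1$ such that
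$$p_\gamma\big(T^\kappa/M\le\omega\le MT^\kappa\big)\ge1-\delta.$$

**Lower bound.** This event has $p_\alpha$-probability at most $MT^{-\kappa}$. After $N$ iterations, the output is one of $N+1$ samples from $p_\alpha$. Its distance from $p_\gamma$ is thus at least $1-\delta-(N+1)MT^{-\kappa}$, which forces $N=\Omega(T^\kappa)$.

**Upper bound.** Let $u=MT^\kappa$ and $G=\{\omega\le u\}$. Then $p_\gamma(G^c)\le\delta$ and $p_\alpha(G^c)\le\delta/u$. From $\mathbf w\in G$, the chain moves to $\mathbf w'\in G$ with probability at least
$$\frac{p_\gamma(\mathbf w')}{\max\{\omega(\mathbf w),\omega(\mathbf w')\}}\ge\frac{p_\gamma(\mathbf w')}{u}.$$
We can therefore couple the chain with a stationary copy so that, whenever both are in $G$, they merge with probability at least $(1-\delta)/u$.

A chain visits $G^c$ only if its starting point or one of its proposals lies there. For $N=\lceil4u\rceil$, the distance is at most
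$$\delta+(2N+1)\delta/u+e^{-4(1-\delta)}\le12\delta+e^{-4(1-\delta)}<1/4.\qquad∎$$

## D Proof of the Top-$\pi$ Rates (Theorem 3)

Under $p_\alpha$, each context owns an independent **nucleus urn**. This urn draws a kept token with probability proportional to its weight, and adds one to that weight. By Lemma 1, its kept set can only shrink. We call a draw that shrinks it a **death**. The **size** of a death is the total weight just after it.

Let $d_i$ be the pruned weight after $i$ draws. It is non-decreasing, and it changes only at deaths. We first bound $\mathbb E\,d_i$ from both sides.

### D.1 An Upper Bound for One Urn

**Lemma 6.** *Every nucleus urn satisfies $\mathbb E\,d_i\le K\log(i+3)$.*

*Proof.* Let $a_{\min}$ be the smallest pseudo-count. We consider all states in which every weight $x_w$ is at least $a_{\min}$. Constants below are uniform over these states.

In this appendix $n$ denotes the total weight. Write $W$ for the kept set and $n^+\ge\pi n$ for its weight. Put $\varepsilon=\pi(1-\pi)^2/4$. Call a state **safe** if $x_w/n^+\ge1-\pi+3\varepsilon$ for all $w\in W$.

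For $I\ge3$, let $\Phi$ be the expected sum of the sizes of all future deaths of size at most $I$. We claim that
$$\Phi\le Kn^2\log I\ \text{ in every state},\qquad \Phi\le K\log I\ \text{ in safe states}.\tag{7}$$
This suffices, because $d_i$ is at most the initial total weight plus the sizes of the deaths so far. We prove (7) by induction on $|W|$. If $|W|=1$, then $\Phi=0$.

**Step 1: the next death is a first passage.** Until the next death, the urn is an ordinary Pólya urn on $W$. Let this ordinary urn run forever.

Fix $w\in W$, and call a draw of any other token a success. Let $U_j$ be the number of successes in $j$ draws, minus $\pi j$. Put $h=\pi n-(n^+-x_w)\in(0,n]$, and let $\tau_w$ be the first $j$ with $U_j\ge h$. All of $W$ is kept exactly when $n^+-x_w<\pi n$ for every $w\in W$. The next death therefore has size $n'=n+\min_w\tau_w$.

Let $\rho_w$ be the probability that the share of $W\setminus\{w\}$ in the ordinary urn ever exceeds $\pi-2\varepsilon$. At time $\tau_w$ this share is at least $\pi$, so $\Pr(\tau_w<\infty)\le\rho_w$. The share is a martingale whose $j$th increment has absolute value at most $1/(n^++j)$. In a safe state it starts at or below $\pi-3\varepsilon$, and Azuma's maximal inequality gives
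$$\rho_w\le e^{-\varepsilon^2\pi n/2}.\tag{8}$$

**Step 2: its truncated mean.** The share converges to some $y\sim\mathrm{Beta}(n^+-x_w,x_w)$. Given $y$, successes are independent with probability $y$. There are three cases.

- If $y>\pi$, Wald's identity gives $\mathbb E_y\tau_w\le(n+1)/(y-\pi)$.
- If $y<\pi-\varepsilon$, Hoeffding's inequality gives $\Pr_y(\tau_w=j)\le e^{-2\varepsilon^2j}$. So $\mathbb E_y[\tau_w;\tau_w<\infty]\le K$.
- If $\pi-\varepsilon\le y<\pi$, let $\varphi(y)=\pi\log y+(1-\pi)\log(1-y)$, and choose $y^*>\pi$ with $\varphi(y^*)=\varphi(y)$. On compact subsets of $(0,1)$ we have $\varphi(\pi)-\varphi(z)\asymp(z-\pi)^2$, so $y^*-\pi\ge c(\pi-y)$. A success–failure sequence with $\tau_w=j$ has log-probability $j\varphi(y)+U_j\log\frac y{1-y}$, with $U_j>0$. It is thus more likely under $y^*$. Hence $\mathbb E_y[\tau_w;\tau_w<\infty]\le\mathbb E_{y^*}\tau_w\le Kn/(\pi-y)$.

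We have $\Pr(y>\pi-2\varepsilon)\le\rho_w$. On $[\pi-2\varepsilon,\pi+2\varepsilon]\subset(0,1)$, the log-density of $y$ is $Kn$-Lipschitz. The density therefore changes by at most a constant factor over distances $c/n$, so it is at most $Kn\rho_w$ on $[\pi-\varepsilon,\pi+\varepsilon]$. Integrating below, above and within this interval gives
$$\mathbb E[\tau_w;\tau_w\le I]\le K+Kn\rho_w+Kn\rho_w\int_{-\varepsilon}^{\varepsilon}\min\Big\{I,\frac{Kn}{|z|}\Big\}\,dz\le K(1+n^2\rho_w)\log I.$$
With $\rho=\sum_w\rho_w$, it follows that
$$\Pr(n'<\infty)\le\rho,\qquad\mathbb E[n';n'\le I]\le K(1+n^2\rho)\log I.\tag{9}$$

**Step 3: a late death leaves a safe state.** Suppose $Ln<n'<\infty$, for a constant $L$, and put $\zeta=(1+1/a_{\min})/L$. Just before the death, all of $W$ was kept and the pruned weight was at most $n$. So each $w\in W$ had weight greater than
$$(1-\pi)(n'-1)-n\ge(1-\pi-\zeta)n'.$$
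At least one such token is now pruned, which leaves kept weight at most $(\pi+\zeta)n'$. Each survivor's share of it is at least $(1-\pi-\zeta)/(\pi+\zeta)$. Since $(1-\pi)/\pi\ge1-\pi+4\varepsilon$, a sufficiently large $L$ makes the new state safe.

**Step 4: induction.** Apply the induction hypothesis after the next death. We use its first bound if $n'\le Ln$, and its second bound otherwise. With (9), this gives
$$\Phi\le K(1+n^2\rho)\log I+\rho K(Ln)^2\log I+K\log I\le K(1+n^2\rho)\log I.$$
In every state $\rho\le V$. In safe states $n^2\rho\le K$, by (8). This proves (7). ∎

### D.2 A Lower Bound for One Urn

**Lemma 7.** *Let $\pi>1/2$. Suppose a nucleus urn starts with at least two kept tokens, and with total weight above $\frac{2-2\pi}{2\pi-1}$. Then $\mathbb E\,d_i\ge c\log i$ for large $i$.*

*Proof.* Consider always drawing the second-ranked token. It is kept as long as the top weight is below $\pi n$. This condition persists, since the drawn token's new weight is at most $n/2+1<\pi(n+1)$.

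So, with positive probability, a fixed number of draws leads to a state with exactly two kept tokens. Their weights $x_1,x_2$ differ by at most one, and the total weight $n_0$ can be made as large as we wish. For $v=1,2$, put
$$h_v=\pi n_0-x_v\ge(\pi-\tfrac12)n_0-\tfrac12.$$

Run an ordinary Pólya urn on these two tokens. Let $U^v_j$ be the number of draws of token $v$ in $j$ steps, minus $\pi j$. Let $\tau_v$ be the first $j$ with $U_j^v\ge h_v$. The next death occurs at $\tau=\min\{\tau_1,\tau_2\}$.

Condition on the limiting share of token 1 being $y=\pi+\delta$, with $\delta>0$. Then $U^2$ has drift at most $-(2\pi-1)$, and Hoeffding's inequality gives $\Pr_y(\tau_2=j)\le e^{-c(h_2+j)}$, where $c$ depends only on $\pi$. Fix $n_0$ so large that $h_1\ge3$ and $\mathbb E_y[\tau_2;\tau_2<\infty]\le1/2$ for all such $y$. In particular, $\Pr_y(\tau=\tau_1)\ge1/2$. Since $U_j^1\ge-j$, Wald's identity yields
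$$\delta\,\mathbb E_y\tau=\mathbb E_yU^1_\tau\ge\tfrac32-\tfrac12=1.$$

For $j\ge2h_1/\delta$, Hoeffding's inequality also gives $\Pr_y(\tau>j)\le e^{-\delta^2j/2}$. For large $I$, we therefore have $\mathbb E_y[\tau;\tau>I]\le1/2$, uniformly over $\delta\ge I^{-1/3}$. Hence $\mathbb E_y[\tau;\tau\le I]\ge1/(2\delta)$ for these $\delta$. The density of $y$ is bounded below on $[\pi,(1+\pi)/2]$, so
$$\mathbb E[\tau;\tau\le I]\ge c\int_{I^{-1/3}}^{(1-\pi)/2}\frac{d\delta}{\delta}\ge c\log I.$$

Just before the death, the surviving token had probability below $\pi$. All other weight is pruned after the death, and it exceeds $(1-\pi)(n_0+\tau-1)\ge(1-\pi)\tau$. Taking $I$ to be $i$ minus the fixed number of initial draws proves the lemma. ∎

### D.3 From Urns to Strings

Let $d_{s,i}$ be the pruned weight of urn $s$ after $i$ draws. The pruned probability $z=d_{s,i}/(a(s)+i)$ is at most $1-\pi$, so $z\le-\log(1-z)\le z/\pi$. Hence
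$$\sum_{s}\sum_{i<n_s}\frac{d_{s,i}}{a(s)+i}\le-\log C\le\frac1\pi\sum_s\sum_{i<T}\frac{d_{s,i}}{a(s)+i}.\tag{10}$$
Every context in $S$ has an outgoing edge in $E$, so $E$ contains a cycle. Lemma 5 then gives $0\le-\log Z\le K\log T$.

**Part 1.** By (1), $\mathrm{KL}(p_\gamma\|p_\alpha)\le-\log Z=O(\log T)$. By (1), (10) and Lemma 6,
$$\mathrm{KL}(p_\alpha\|p_\gamma)\le K\sum_{i<T}\frac{\log(i+3)}{i+1}=O(\log^2T).$$

**Part 2.** Let $s$ be the context in the hypothesis. At every other context in $S$, select the first edge of a shortest path to $s$. With positive probability, that context's urn draws only the selected token forever. Indeed, the token stays kept by Lemma 1, and after boundedly many draws it is the only kept token.

The intersection of these events has positive probability and is independent of urn $s$. On it, $n_s\ge\lfloor T/|S|\rfloor$. By (1), (10) and Lemma 7,
$$\mathrm{KL}(p_\alpha\|p_\gamma)\ge c\sum_{i<\lfloor T/|S|\rfloor}\frac{\mathbb E\,d_{s,i}}{a(s)+i}-K\log T=\Omega(\log^2T).$$

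**Part 3.** Take a surviving string with $B<J$, and let $H$ be the cheapest trap among its layers. It is a cycle, and each of its edges is used at least $R^{J-B}$ times. As shown in App. B, at most $R^{B+3}$ steps lie outside it.

Let $e=(s,w)\in H$. After $i$ draws from urn $s$, the weight of $w$ lies between $i-R^{B+3}$ and $a(e)+i$. Once $i\ge KR^B$, the token $w$ has probability at least $\max\{\pi,2/3\}$, so it is the only kept token. The kept mass is then at most $(a(e)+i)/(a(s)+i)$.

Multiply these bounds over $KR^B\le i<R^{J-B}$ and over $e\in H$. Since $\sum_{e=(s,w)\in H}(a(s)-a(e))=\beta$, equation (2) gives
$$C\le KR^{-\beta(J-2B)}.$$
If the range of $i$ is empty, or if $B=J$, this bound follows from $C\le1$. By (1) and (4),
$$\mathrm{KL}(p_\gamma\|p_\alpha)\le K+2\beta\log R\cdot\mathbb E_{p_\gamma}B=O(1).\qquad∎$$
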